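# Updating Sets of Probabilities: The Reach of a Single Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Grove and Halpern characterized conditioning, as a rule for updating sets of probability measures, by seven postulates. How far can this list be cut? We keep two of the postulates, representation independence and compositionality, and ask in addition that the rule agree with conditioning on one specific input, consisting of three measures on three worlds. This forces conditioning on every finite set of measures. If measures are countably additive, it forces conditioning on every set whose cardinality is below all measurable cardinals. We construct update rules showing that each of these bounds is optimal. Inputs with only two measures, or only two worlds, never suffice. For finitely additive measures the conclusion can fail on a countable set, and in either setting it can fail at any measurable cardinal. We also show that, for countably additive measures, the union postulate in Grove and Halpern's characterization can be restricted to finite unions if and only if there is no measurable cardinal.

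## 1 INTRODUCTION

An agent whose uncertainty is described by a set $X$ of probability measures observes an event $B$. The usual advice is to discard the members of $X$ that give $B$ probability 0 and to condition the rest. How much must we assume about an update rule before it has to follow this advice?

For rules that take one measure to one measure, very little is needed. Van Fraassen [1987] showed that it is enough for the rule to make the evidence certain and to be insensitive to how finely the possible worlds are described. Grove and Halpern [1998] found that this argument does not carry over to sets. They recovered conditioning from seven postulates, P1–P7. One of these, P5, says that a set is updated member by member, and so reduces the whole problem to singleton inputs by assumption. They also argued that P5 cannot be replaced by the requirement that updating commute with finite unions.

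Here we show that member-by-member updating can be derived. We retain only representation independence (P2) and compositionality (P3), which says that learning $B$ and then $C$ amounts to learning $B\cap C$. In place of the other five postulates we use one example.

**Example 1.1:** There are three worlds, and the agent considers the measures
$$(\tfrac12,0,\tfrac12),\qquad(\tfrac14,\tfrac14,\tfrac12),\qquad(0,0,1).$$
She learns that the third world is not the actual one. Conditioning leaves her with the two measures $(1,0,0)$ and $(\frac12,\frac12,0)$. ∎

We prove that a rule that satisfies P2 and P3, and gives this answer in Example 1.1, conditions every finite set of measures on every event. If measures are countably additive, the same is true of every set smaller than all measurable cardinals. That covers, for instance, every set of measures on a space with at most continuum many worlds. No continuity, convexity, or monotonicity is assumed.

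We then show by construction that the result cannot be improved. A rule can satisfy P1–P4 and agree with conditioning on all inputs with at most two measures, or on all inputs with at most two worlds, and still fail on a finite set. For finitely additive measures, it can agree on all finite sets and fail on a countable one. If $\kappa$ is a measurable cardinal, it can agree on all sets of size less than $\kappa$ and fail on a set of size $\kappa$.

This also settles the status of finite unions. For countably additive measures, they can replace arbitrary unions in Grove and Halpern's characterization exactly when no measurable cardinal exists. (The rule that they offered against finite unions turns out to violate P2; see Section 3.)

The closest earlier work is that of Grove and Halpern, whose framework we use. From them and from van Fraassen we borrow the techniques of collapsing a problem to a few worlds and of splitting worlds into equally likely parts. Three other lines of work are relevant.

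- Cripps [2018] characterizes rules for which information can be processed in stages. Trésor, van de Laar, and de Vries [2026] derive divergence minimization from invariance under reformulation. Both concern a single prior, so the question of how the members of a set interact does not arise.

- The link between finite unions and ultrafilters is well known in category theory. Börger [1987] showed that the ultrafilter functor is terminal among set functors that preserve finite coproducts; see Leinster [2013] for an exposition. Blass [1976] showed that all exact set functors are isomorphic to the identity if and only if there is no measurable cardinal. Our use of ultrafilters follows these ideas. Most of our work comes before that step, since our main theorem assumes nothing about unions.

- Asking how few examples single out one member of a class of functions is the idea behind the *teaching dimension* of Goldman and Kearns [1995].

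Section 2 describes the framework and our counterexamples, and Section 3 lists the postulates. Section 4 states the results and gives the main argument. Section 5 contains some closing remarks. The remaining proofs are in the appendix.

## 2 UPDATE FUNCTIONS

A *space* is a pair $\mathcal M=(W,\mathcal F)$, where $W$ is a nonempty set of worlds and $\mathcal F$ is an algebra of events. We write $\Delta_{\mathcal M}$ for its set of probability measures. There are two standard conventions:

- **FA:** $\mathcal F$ is any algebra, and measures are finitely additive.
- **CA:** $\mathcal F$ is a $\sigma$-algebra, and measures are countably additive.

Statements that mention neither convention hold under both. We work in ZFC.

An *update function* assigns to each space $\mathcal M$, set $X\subseteq\Delta_{\mathcal M}$, and event $B$ a set $Upd(X,B)\subseteq\Delta_{\mathcal M}$. As in [Grove and Halpern 1998], it is part of the definition that $Upd(X,B)=\emptyset$ when every member of $X$ gives $B$ probability 0.

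For a measurable map $f$, let $f^*(\mu)=\mu\circ f^{-1}$. Operations on measures are applied to sets of measures elementwise. The space $\mathcal M_n$ has worlds $1,\dots,n$ and all subsets as events. We write $\delta_w$ for the point mass at $w$, and $u$ for the uniform measure on $\{1,2\}$. A measure *charges* an event if it gives it positive value. For an index set $I$, the events of $W\times I$ are generated by the sets $A\times S$ with $A\in\mathcal F$ and $S\subseteq I$. The measure $\mu\otimes\delta_i$ is the copy of $\mu$ on $W\times\{i\}$.

We need a little set theory; see [Jech 2003, Chapter 10]. An ultrafilter on $I$ is the same thing as a finitely additive $\{0,1\}$-valued probability on all subsets of $I$. It is *principal* if it is a point mass, and *$\kappa$-complete* if it is closed under intersections of fewer than $\kappa$ sets. An uncountable cardinal $\kappa$ is *measurable* if it carries a nonprincipal $\kappa$-complete ultrafilter. The following is standard.

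**Fact 2.1:** *Let $D$ be a nonprincipal ultrafilter on $I$, and let $\kappa\le|I|$ be the least size of a partition of $I$ into sets outside $D$. Then $\kappa$ is either $\aleph_0$ or measurable. If $D$ is countably additive, then $\kappa$ is measurable.*

Call a set *small* if its cardinality is less than every measurable cardinal. Measurable cardinals are strongly inaccessible, so $\mathbb R$ is small, and $\Delta_{\mathcal M}$ is small whenever $W$ is.

We consider the following update functions. In each, $X_1=\{\Pr\in X:\Pr(B)=1\}$.

- $Upd_{cond}(X,B)=X|B=\{\Pr(\cdot|B):\Pr\in X,\ \Pr(B)>0\}$. This is conditioning.

- $Upd_{mix}(X,B)$ is the convex hull of $X|B$ if some member of $X$ gives $B$ probability 0, and is $X|B$ otherwise. Once one of her measures has been refuted, this agent admits mixtures of the survivors.

- $Upd_{blur}(X,B)$ consists of $X_1$ together with all probability measures $Q$ such that $Q\le K\Pr(\cdot|B)$ for some constant $K$ and some $\Pr\in X$ with $0<\Pr(B)<1$.

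- Let $\kappa$ be a measurable cardinal; under FA we also allow $\kappa=\aleph_0$. An ultrafilter $D$ on $Y\subseteq\Delta_{\mathcal M}$ has a *limit*, the set function $A\mapsto\lim_{P\to D}P(A)$. Let $\mathrm{cl}_\kappa(Y)$ be the set of limits of $\kappa$-complete ultrafilters on $Y$, and put
$$Upd_\kappa(X,B)=X_1\cup\mathrm{cl}_\kappa\big((X-X_1)|B\big).$$

## 3 THE POSTULATES

A *representation shift* is a measurable surjection between spaces. Grove and Halpern's postulates are as follows.

P1. Every member of $Upd(X,B)$ gives $B$ probability 1.

P2. $Upd(f^*(X),B)=f^*(Upd(X,f^{-1}(B)))$ for every representation shift $f$.

P3. $Upd(Upd(X,B),C)=Upd(X,B\cap C)$.

P4. If every member of $X$ gives $B$ probability 1, then $Upd(X,B)=X$.

P5. $Upd(X,B)=\bigcup_{\Pr\in X}Upd(\{\Pr\},B)$.

P6. Either $|Upd(\{\Pr\},B)|\le1$ for all $\Pr$ and $B$, or every $\Pr$ has a constant $c$ such that $Q(A)\le c\Pr(A|B)$ for all $A$, $B$, and $Q\in Upd(\{\Pr\},B)$.

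P7. $Upd(X,B)\ne\emptyset$ for some $X$ and $B$ such that no member of $X$ gives $B$ probability 1.

Their Corollary 4.2 states that $Upd_{cond}$ is the only update function satisfying P1–P7.

We use P2 in both directions. In particular, if $f^*(\tilde X)=X$, then every output for $X$ *lifts*: it is the image of an output for $\tilde X$.

The only new postulate is that the rule pass the test of Example 1.1.

T. On $\mathcal M_3$,
$$Upd\big(\{(\tfrac12,0,\tfrac12),(\tfrac14,\tfrac14,\tfrac12),(0,0,1)\},\{1,2\}\big)=\{(1,0,0),(\tfrac12,\tfrac12,0)\}.$$

No two of P2, P3, and T force conditioning, even on finite sets. Constraining, which returns $X_1$, satisfies P2 and P3. The maximum-likelihood rule, which conditions only the members that maximize $\Pr(B)$, satisfies P2 and T. The rule that conditions on $\mathcal M_3$ and constrains elsewhere satisfies P3 and T.

Grove and Halpern also consider the finite version of P5.

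P5$_{\rm fin}$. $Upd(X\cup Y,B)=Upd(X,B)\cup Upd(Y,B)$.

They reject it because it is satisfied by the rule that conditions the total-variation closure of $X$. That rule, however, violates P2. To see this, take the worlds $\bot,0,1,2,\dots$, let $B$ exclude only $\bot$, and let $X$ consist of the measures
$$\tfrac12\delta_\bot+\tfrac1{2n}\delta_0+\tfrac12(1-\tfrac1n)\delta_n,\qquad n\ge2.$$
Any two of them are at distance at least $1/4$, so $X$ is closed and every output charges world 0. After the positive integers are merged into one world, the closure acquires a new member, whose conditional does not charge world 0. So this rule does not decide whether P5$_{\rm fin}$ is enough.

## 4 THE MAIN THEOREMS

Our first theorem says what the example determines.

**Theorem 4.1:** *Suppose that Upd satisfies P2, P3, and T.*

*(a) $Upd(X,B)=X|B$ for every finite $X$ and every event $B$. This remains true if only finite spaces are admitted.*

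*(b) Under CA, $Upd(X,B)=X|B$ for every small $X$ and every event $B$.*

The second shows that neither the size of the example nor the range of the conclusion can be improved.

**Theorem 4.2:**

*(a) $Upd_{mix}$ satisfies P1–P4, P6, and P7, and agrees with conditioning whenever $|X|\le2$. It violates T.*

*(b) $Upd_{blur}$ satisfies P1–P5 and P7, and agrees with conditioning whenever $|W|\le2$. It violates T.*

*(c) Let $\kappa$ be measurable, or let $\kappa=\aleph_0$ under FA. Then $Upd_\kappa$ satisfies P1–P4, P6, and P7, commutes with unions of fewer than $\kappa$ sets, and agrees with conditioning whenever $|X|<\kappa$. It differs from conditioning on a set of size $\kappa$.*

We can also say exactly how much agreement with conditioning forces complete agreement.

**Corollary 4.3:** *For a cardinal $\lambda$, the following are equivalent.*

*(a) $Upd_{cond}$ is the only update function that satisfies P2 and P3 and agrees with conditioning whenever $|X|<\lambda$.*

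*(b) There is no measurable cardinal $\kappa\ge\lambda$, and $\lambda\ge4$ (under CA) or $\lambda>\aleph_0$ (under FA).*

*The equivalence also holds with P1 and P4 added to (a).*

**Corollary 4.4:** *Under CA, the following are equivalent.*

*(a) There is no measurable cardinal.*

*(b) $Upd_{cond}$ is the only update function satisfying P2, P3, and T.*

*(c) $Upd_{cond}$ is the only update function satisfying P1–P4, P5$_{\rm fin}$, P6, and P7.*

*Under FA, (b) and (c) are false.*

Theorem 4.2 and the corollaries are proved in the appendix. For the rest of this section, fix an update function satisfying P2, P3, and T.

It is convenient to regard updating as a way of normalizing. A *subprobability* is a measure $\mu$ of mass $|\mu|=\mu(W)\le1$. Write $\mu_C=\mu(\cdot\cap C)$ and, if $\mu\ne0$, write $\hat\mu=\mu/|\mu|$. For a set $Z$ of subprobabilities, let $\hat Z=\{\hat\mu:\mu\in Z,\ \mu\ne0\}$. Add a new world $\bot$ to $W$, put $\mu^\bot=\mu+(1-|\mu|)\delta_\bot$, and define
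$$U(Z)=Upd(Z^\bot,W).$$
We say that $U$ is *correct* on $Z$ if $U(Z)=\hat Z$. We identify a measure concentrated on an event with the corresponding measure on that event. Property U1 below shows that $U$ respects this identification.

**Proposition 4.5:** *No member of $U(Z)$ charges $\bot$, and the following hold.*

- *U1. $U(f^*(Z))=f^*(U(Z))$ for every measurable $f$, surjective or not.*
- *U2. $U(Z_C)=U(U(Z)_C)$ for every event $C$.*
- *U3. $U(Z)=\emptyset$ if and only if $Z\subseteq\{0\}$.*
- *U4. If $Z$ is finite, then $U(Z\cup\{0\})=U(Z)$. If in addition its nonzero members have a common mass $2^{-n}$, $n\ge0$, then $U$ is correct on $Z$.*
- *U5. $Y\subseteq U(Y\cup\{0\})$ for every $Y\subseteq\Delta_{\mathcal M}$.*
- *U6. Let $X\subseteq\Delta_{\mathcal M}$. If $B\ne W$, then $Upd(X,B)=U(X_B)$. If $U$ is correct on $\{0\}\cup\frac12X$, then $Upd(X,W)=X$.*

**Proof:** See the appendix. ∎

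The difficulty in going further is that $U$ is not known to be monotone. The intermediate set $U(Z)_C$ in U2 may be infinite even when $Z$ is a singleton, and its update has no assumed relation to the updates of its members. We get around this by adding to a set a refined copy of one of its members. The copy disappears under suitable maps, but an event can be chosen that only the copy charges.

**Proposition 4.6:** *$U$ is correct on singletons.*

**Proof:** We first claim that if $Z$ is a set of subprobabilities on $\mathcal M_2$ and $|U(Z)|=1$, then members of $Z$ with equal mass are equal. Suppose that $\nu,\nu'\in Z$ have equal mass and that $t=\nu(1)-\nu'(1)>0$. On $\mathcal M_3$, let
$$\tilde Z=Z\cup\{(\nu'(1),\nu(2),t)\}.$$
Merging world 3 with world 1 turns the new member into $\nu$, and merging it with world 2 turns it into $\nu'$. Both maps therefore send $\tilde Z$ onto $Z$. By U1, every $Q\in U(\tilde Z)$ has the same image under the two maps, so $Q(3)=0$. Then U2 and U3 give $U(\tilde Z_{\{3\}})=\emptyset$. Since $t\delta_3\in\tilde Z_{\{3\}}$, this contradicts U3.

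Next, we claim that
$$Q(E)=Q(E')\quad\text{if }Q\in U(\{\mu\}),\ E\cap E'=\emptyset,\ \mu(E)=\mu(E')=2^{-n}.\tag{1}$$
By U1 we may take the space to be $\mathcal M_3$, with $E=\{1\}$ and $E'=\{2\}$. The set $Z=U(\{\mu\})_{\{1,2\}}$ is invariant under exchanging the two worlds, by U1. By U2 and U4, $U(Z)=\{u\}$. The first claim shows that each member of $Z$ equals its image under the exchange. This proves (1).

Now let $c=|\mu|>0$, let $Q\in U(\{\mu\})$, and let $A$ be an event with $\mu(A)=a$. Choose $\epsilon=2^{-n}\le c/2$. Consider the intervals
$$[k\epsilon,(k+1)\epsilon)\quad(0\le k<\lfloor c/\epsilon\rfloor)\qquad\text{and}\qquad[c-\epsilon,c).$$
Together with $[0,a)$ they generate a finite algebra on $[0,c)$, whose atoms we regard as worlds. Let $\ell$ be length. The indicator functions of $A$ and $[0,a)$ send $\mu$ and $\ell$ to the same measure. By U1, some $Q'\in U(\{\ell\})$ has $Q'([0,a))=Q(A)$.

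Each displayed interval other than $[0,\epsilon)$ is disjoint from $[0,\epsilon)$. So by (1) they all have the same $Q'$-probability. They cover $[0,c)$, and $[0,a)$ contains $\lfloor a/\epsilon\rfloor$ disjoint ones. Hence
$$Q(A)\ge\frac{\lfloor a/\epsilon\rfloor}{\lfloor c/\epsilon\rfloor+1}.$$
Letting $n\to\infty$ gives $Q(A)\ge\hat\mu(A)$. The same holds for the complement of $A$, so $Q=\hat\mu$. Nonemptiness, and the case $\mu=0$, follow from U3. ∎

It remains to show that different members of a set do not get mixed. Call a set of subprobabilities on $\mathcal M_2$ *pure* if none of its members charges both worlds.

**Lemma 4.7:** *If $U(Z)$ is pure, then $Z$ is pure.*

**Proof:** Suppose that $\mu\in Z$ gives each world at least $\epsilon=2^{-n}$. On $\mathcal M_4$, let
$$\tilde Z=Z\cup\{(\mu(1)-\epsilon,\ \mu(2)-\epsilon,\ \epsilon,\ \epsilon)\}.$$
There are two maps to $\mathcal M_2$ that fix worlds 1 and 2 and send 3 and 4 to different worlds. Both send $\tilde Z$ onto $Z$. Since $U(Z)$ is pure, each $Q\in U(\tilde Z)$ is concentrated on $\{1,3\}$ or $\{2,4\}$, and also on $\{1,4\}$ or $\{2,3\}$. So $Q$ is a point mass.

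For $C=\{3,4\}$ we thus have $U(\tilde Z)_C\subseteq\{0,\delta_3,\delta_4\}$. By U2 and U4, $U(\tilde Z_C)$ contains only point masses. But $\tilde Z_C=\{0,\epsilon(\delta_3+\delta_4)\}$, so by U4 its update contains the uniform measure on $C$. ∎

For the converse we need a way of changing masses. Let $Z$ consist of multiples $b\delta_j$ of point masses on a set $J$, all of whose subsets are events. For each mass $b$ that occurs, choose $d(b)\in[b/2,b]$. Define
$$Z^d=\{d(b)\delta_j:b\delta_j\in Z\}.$$
Lift $Z$ to a set $\tilde Z$ on $J\times\{1,2,3\}$ by dividing $b\delta_j$ among the three worlds over $j$ in the amounts
$$b-d(b),\qquad2d(b)-b,\qquad b-d(b).$$
The first two amounts add up to $d(b)$, and so do the last two. Call $C$ *admissible* if over each $j$ it consists of either the first two or the last two worlds. If $\pi$ is the projection to $J$, then $\pi^*(\tilde Z_C)=Z^d$ for every admissible $C$. By U1 and U2,
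$$U(Z^d)=U\big(\pi^*(U(\tilde Z)_C)\big).\tag{2}$$

**Proposition 4.8:** *Let $Z$ be pure. Then $U(Z)$ is pure in each of the following cases:*

*(i) the nonzero masses in $Z$ are bounded away from 0;*

*(ii) $U$ is correct on all countable sets;*

*(iii) the convention is CA.*

**Proof:** Suppose that $Q\in U(Z)$ charges both worlds. Given $d$, lift $Q$ to $\tilde Q\in U(\tilde Z)$. Over each $j\in\{1,2\}$, the measure $\tilde Q$ charges at least one of the two allowed pairs. So there is an admissible $C$ for which $\pi^*(\tilde Q_C)$ charges both worlds. By (2) and Lemma 4.7, $U(Z^d)$ is not pure either.

In case (i), choose $2^{-n}$ below all the nonzero masses. Apply this observation $n$ times, with $d(b)=\max(b/2,2^{-n})$ for $b>0$. We arrive at a subset of $\{0,2^{-n}\delta_1,2^{-n}\delta_2\}$ whose update is not pure, contradicting U4.

In case (ii), let $d(b)$ be the largest power of 2 not exceeding $b$, for $b>0$. Then $Z^d$ is countable and pure, so its update is pure. This is again a contradiction.

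In case (iii), use a different lift $Z'$ of $Z$, on $\{1,2\}\times\{1,2,\dots\}$. It places each nonzero $b\delta_j$ at the world $(j,\lceil1/b\rceil)$. By countable additivity, a lift of $Q$ charges two worlds $(1,k)$ and $(2,l)$. Let $C$ consist of these two worlds, and let $\pi$ be the projection to $\{1,2\}$. The set $\pi^*(Z'_C)$ is pure, and its nonzero masses are at least $1/\max(k,l)$. By case (i), its update is pure. By U1 and U2, that update is $U(\pi^*(U(Z')_C))$, which is not pure by Lemma 4.7. ∎

We now give each member of an arbitrary set its own copy of the space. Let $Z\not\subseteq\{0\}$, and list it as $\{\mu_i:i\in I\}$ with each member occurring exactly twice. On $W\times I$, put
$$Z^{tag}=\{\mu_i\otimes\delta_i:i\in I\}.$$
By U1, projection to $W$ sends $U(Z^{tag})$ onto $U(Z)$.

**Proposition 4.9:** *Suppose that $Z$ is finite, or that $U$ is correct on all countable sets, or that the convention is CA. Then the marginal on $I$ of each $Q\in U(Z^{tag})$ is an ultrafilter. The measures $Q$ for which it is principal project onto exactly $\hat Z$. In particular, $\hat Z\subseteq U(Z)$.*

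**Proof:** For $S\subseteq I$, send $W\times S$ to world 1 and everything else to world 2. The image of $Z^{tag}$ is pure. By U1 and Proposition 4.8, $Q(W\times S)\in\{0,1\}$ for every $Q\in U(Z^{tag})$.

Let $C_i=W\times\{i\}$ and $R_i=\{Q\in U(Z^{tag}):Q(C_i)=1\}$. The nonzero members of $U(Z^{tag})_{C_i}$ are precisely the members of $R_i$. By U2,
$$U\big(U(Z^{tag})_{C_i}\big)=U(\{0,\mu_i\otimes\delta_i\}).$$
So by U3, $R_i\ne\emptyset$ if and only if $\mu_i\ne0$.

Suppose that $\mu_i\ne0$. Since $\mu_i$ is listed twice, some other $R_j$ is nonempty too. Hence $U(Z^{tag})_{C_i}=R_i\cup\{0\}$. By U5, U4, and Proposition 4.6,
$$\emptyset\ne R_i\subseteq U(R_i\cup\{0\})=\{\hat\mu_i\otimes\delta_i\}.$$
The result follows by projecting to $W$. ∎

**Proof of Theorem 4.1:** Every ultrafilter on a finite set is principal. By Fact 2.1, so is every countably additive ultrafilter on a small set. Proposition 4.9 and U3 therefore show that $U$ is correct on finite sets and, under CA, on small sets. Now apply U6. If $W$ and $X$ are finite, every auxiliary space used in this argument, including the proof of Proposition 4.5, is finite. ∎

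## 5 DISCUSSION

Postulate T is an instance of conditioning, so Theorem 4.1 does not justify conditioning from independent principles. What it does is confine the disagreement. Someone who accepts P2 and P3 and rejects conditioning on some finite set of measures must already reject it in Example 1.1. Under CA, the same goes for any small set.

Whether the example determines *all* updates under CA is a question of set theory. There are no measurable cardinals in Gödel's constructible universe [Scott 1961]. Thus statements (b) and (c) of Corollary 4.4 are consistent with ZFC, if ZFC is consistent. They are provable in ZFC only if ZFC refutes the existence of measurable cardinals.

We have not determined which other inputs $(X,B)$ could take the place of Example 1.1. The rule $Upd_{mix}$ gives two necessary conditions: $X$ must contain a measure that gives $B$ probability 0, and $X|B$ must not be convex. So the refuted measure $(0,0,1)$ is an essential part of the example, although it contributes nothing to the answer.

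## A APPENDIX: PROOFS

We prove Proposition 4.5 with the help of two lemmas.

**Lemma A.1:** *Let $G$ assign to each space $\mathcal M$ and nonempty $Y\subseteq\Delta_{\mathcal M}$ a set $G(Y)\subseteq\Delta_{\mathcal M}$. Suppose that $G(f^*(Y))=f^*(G(Y))$ for all representation shifts $f$, and that $G(\{\delta_1,u\})=\{\delta_1,u\}$ on $\mathcal M_2$. Then $Y\subseteq G(Y)$ for all nonempty $Y$, with equality if $Y$ is finite.*

**Proof:** Write $Y(E)=\{P(E):P\in Y\}$. For a nonempty proper event $E$, shifting to $\mathcal M_2$ shows that $G(Y)(E)$ depends only on $Y(E)$. Call it $\tau(Y(E))$. By hypothesis, $\tau(\{0,\frac12\})=\{0,\frac12\}$.

*Step 1: $\tau(\{0,1\})=\{0,1\}$.* On the worlds $0,1,2$, the set $G(\{\delta_0,u\})$ is nonempty, and its members give each of the worlds 1 and 2 probability 0 or $\frac12$. Considering the event $\{1,2\}$, we see that $\tau(\{0,1\})$ is a nonempty subset of $\{0,\frac12,1\}$. Taking complements shows that it is invariant under $t\mapsto1-t$. It therefore suffices to exclude $\frac12$.

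If $\frac12\in\tau(\{0,1\})$, then $G(\{\delta_0,\delta_1,\delta_2\})$ contains a measure giving $\frac12$ to each of two worlds. By symmetry, it contains $u$. Split each of the worlds 1 and 2 into two equally likely halves, and lift this output to $Q$. Each half has value set $\{0,\frac12\}$ in the input. So $Q$ gives probability $\frac12$ to a half $x$ of world 1 and to a half $y$ of world 2. But the event $\{x,y\}$ also has value set $\{0,\frac12\}$ in the input, while $Q(\{x,y\})=1$. This is a contradiction.

*Step 2: Let $Y_p=\{\delta_0,\ p\delta_1+(1-p)\delta_2\}$ on the worlds $0,1,2$. If $Q\in G(Y_p)$ and $Q(0)=0$, then $Q(1)=p$.*

First let $p=k/(2m)$ with $0<k<2m$. Lift to the input consisting of $\delta_0$ and the uniform measure on $\{1,\dots,2m\}$. The lift of $Q$ gives at most $\frac12$ to each $m$-element subset of $\{1,\dots,2m\}$. By complementation, it gives exactly $\frac12$ to each. Comparing two such subsets that differ in one element shows that it is uniform, so $Q(1)=p$.

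For arbitrary $p<1$, choose a rational $r\in(p,1)$. Split world 2 into parts of probability $r-p$ and $1-r$, lift $Q$, and merge the first part with world 1. The input becomes $Y_r$, so $Q(1)\le r$. Hence $Q(1)\le p$, which is trivially true also for $p=1$. By symmetry $Q(2)\le1-p$, and Step 2 follows.

*Step 3.* Write $Y=\bigcup_{i\in I}Y_i$, where $I$ is finite, $|I|\ge2$, and each $Y_i$ is nonempty. Put $\tilde Y=\bigcup_iY_i\otimes\delta_i$. By Step 1, each member of $G(\tilde Y)$ is concentrated on a single $W\times\{i\}$, and every $i$ occurs.

Suppose that $Y_i=\{P\}$ and that $Q\in G(\tilde Y)$ is concentrated on $W\times\{i\}$. For a nonempty proper event $A$, send $A\times\{i\}$ to 1, $(W-A)\times\{i\}$ to 2, and the rest to 0. This shift sends $\tilde Y$ to $Y_{P(A)}$. By Step 2, $Q(A\times\{i\})=P(A)$, so $Q$ projects to $P$.

Covering $Y$ by $\{P\}$ and $Y$ now gives $P\in G(Y)$ for every $P\in Y$. If $Y$ is finite, covering it by singletons, with a repetition if necessary, gives $G(Y)=Y$. ∎

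Suppose now that $Upd$ satisfies P2, P3, and T. For nonempty $Y\subseteq\Delta_{\mathcal M}$, consider $G(Y)=U(\{0\}\cup\frac12Y)$. Postulate T says that $G(\{\delta_1,u\})=\{\delta_1,u\}$. Collapsing $W$ to one world, and keeping $\bot$, produces the same input for every $Y$. So by P2 and T, no member of $G(Y)$ charges $\bot$. Every shift extends to a shift fixing $\bot$, so Lemma A.1 applies. We obtain
$$U(\{0\}\cup\tfrac12Y)=Y\qquad\text{for all finite nonempty }Y\subseteq\Delta_{\mathcal M}.\tag{3}$$

**Lemma A.2:** *Suppose that Upd satisfies P2, P3, and T.*

*(a) If some member of $X$ charges $B$, then $Upd(X,B)\ne\emptyset$.*

*(b) If no member of $X$ charges $A\cap B$, then no member of $Upd(X,B)$ charges $A$.*

**Proof:** For a nonempty proper event $B$, P2 shows that whether $Upd(X,B)$ is empty depends only on the set of numbers $X(B)$. Call that set *live* if the update is nonempty. By T, $\{0,\frac12\}$ is live.

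For $t\in(0,1]$, let $Y=\{\delta_2,\ t\delta_1+(1-t)\delta_2\}$ and $X'=(\{0\}\cup\frac12Y)^\bot$. By (3), $Upd(X',\{1,2\})=Y$. So P3 gives $Upd(X',\{1\})=Upd(Y,\{1\})$. Thus $\{0,t/2\}$ is live if $\{0,t\}$ is. It follows that $\{0,2^{-n}\}$ is live for all $n\ge1$.

Now let $\Pr\in X$ have $\Pr(B)\ge2^{-n}$ with $n\ge1$, and put $s=2^{-n}/\Pr(B)$. On $W\times\{0,1\}$, let
$$\tilde X=(X\otimes\delta_0)\cup\{(1-s)\Pr\otimes\delta_0+s\Pr\otimes\delta_1\}.$$
Then $\tilde X(B\times\{1\})=\{0,2^{-n}\}$, so
$$Upd\big(Upd(\tilde X,B\times\{0,1\}),B\times\{1\}\big)=Upd(\tilde X,B\times\{1\})\ne\emptyset.$$
The empty set always has an empty update, so $Upd(\tilde X,B\times\{0,1\})\ne\emptyset$. Projecting to $W$ proves (a).

Under the hypothesis of (b), $Upd(Upd(X,B),A)=Upd(X,A\cap B)=\emptyset$. Now apply (a). ∎

**Proof of Proposition 4.5:** Lemma A.2 gives U3. It also shows that the members of $U(Z)$ charge neither $\bot$ nor any event that is null for all of $Z$.

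For surjective maps, U1 follows from P2. Given an arbitrary measurable $f:W\to W'$, let $\tilde Z$ be the copy of $Z$ on the disjoint union $W\sqcup W'$. Let $g$ map this union to $W$, as the identity on $W$ and a constant on $W'$. Let $h$ map it to $W'$, as $f$ on $W$ and the identity on $W'$. Both are shifts. The members of $U(\tilde Z)$ are concentrated on $W$, where $h=f\circ g$. Hence
$$U(f^*(Z))=h^*(U(\tilde Z))=f^*(g^*(U(\tilde Z)))=f^*(U(Z)).$$

The first part of U6 is trivial for $B=\emptyset$. Otherwise, collapse $W-B$ to $\bot$. This sends $X$ to $(X_B)^\bot$, where $X_B$ is regarded as a set of measures on $B$. By Lemma A.2(b), the members of $Upd(X,B)$ are concentrated on $B$, so the collapse does not affect them. Thus P2 and U1 give $Upd(X,B)=U(X_B)$.

For the second part, let $X'=(\{0\}\cup\frac12X)^\bot$ and suppose that $Upd(X',W)=X$. By P3,
$$Upd(X,W\cup\{\bot\})=Upd(X',W)=X.$$
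Merging $\bot$ with any world of $W$ gives $Upd(X,W)=X$ on $\mathcal M$.

For U2, apply the first part of U6 in the space $W\cup\{\bot\}$, where $C$ is a proper event:
$$U(Z_C)=Upd(Z^\bot,C)=Upd(Upd(Z^\bot,W),C)=U(U(Z)_C).$$

For U4, the case $Z\subseteq\{0\}$ follows from U3. For any finite nonempty $Z$, apply (3) to $Y=Z^\bot$, and then apply U2 with the event $W$. This gives
$$U(\{0\}\cup\tfrac12Z)=U(Z).$$
The left side does not change when 0 is added to $Z$, so $U(Z\cup\{0\})=U(Z)$. Applying this to $\frac12Z$ gives $U(\frac12Z)=U(Z)$. Thus, on finite sets, neither adding 0 nor halving all masses changes the output. Together with (3), this proves U4.

Finally, by U1 and U4, the map $Y\mapsto U(Y\cup\{0\})$ satisfies the hypotheses of Lemma A.1. This proves U5. ∎

We turn to the counterexamples.

**Proof of Theorem 4.2:** Note that a rule that agrees with conditioning on singletons satisfies P6 and P7.

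(a) P1 and P4 are immediate. P2 holds because $f^*$ commutes with conditioning and convex hulls, and preserves the probability of the evidence.

For P3, suppose first that every member of $X$ charges $B$. Then $Upd_{mix}(X,B)=X|B$. This set has a member giving $C$ probability 0 exactly when $X$ has a member giving $B\cap C$ probability 0. Since $(X|B)|C=X|(B\cap C)$, the two sides of P3 agree.

Otherwise, the updates of $X$ by $B$ and by $B\cap C$ are both convex hulls. Conditioning a finite mixture gives a mixture of the conditionals, and every such mixture arises by adjusting the weights. Therefore
$$\mathrm{conv}(X|B)\,|\,C=\mathrm{conv}(X|(B\cap C)).$$
This set is convex, so it is the result of the second update whichever clause of the definition applies.

If $|X|\le2$ and some member gives $B$ probability 0, then $|X|B|\le1$, and taking the convex hull has no effect. In Example 1.1, on the other hand, the output is a whole segment.

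(b) P1, P4, P5, and P7 are immediate. By P5, it suffices to check P2 and P3 for $X=\{\Pr\}$. The only nontrivial case is that in which the (first) observed event has probability strictly between 0 and 1.

For P3, let $R$ be the set of probability measures bounded by a multiple of $\Pr(\cdot\cap B\cap C)$. Updating by $B\cap C$ gives $R$. Updating by $B$ and then $C$ gives only members of $R$. Conversely, each member of $R$ belongs to $Upd_{blur}(\{\Pr\},B)$ and gives $C$ probability 1, so it survives the second update.

For P2, let $\mu=\Pr(\cdot|f^{-1}(B))$. Images of measures bounded by $K\mu$ are bounded by $Kf^*(\mu)$. Conversely, let $Q\le Kf^*(\mu)$. On the functions $g\circ f$, with $g$ measurable and simple, define $\Lambda(g\circ f)=\int g\,dQ$. This linear functional is bounded above by the sublinear functional $h\mapsto K\int\max(h,0)\,d\mu$. By the Hahn–Banach theorem, it extends to all measurable simple functions with the same bound. Put $\tilde Q(A)=\Lambda(1_A)$. Applying the bound to $\pm1_A$ gives $0\le\tilde Q\le K\mu$. So $\tilde Q$ is a probability measure, countably additive if $\mu$ is, and $f^*(\tilde Q)=Q$.

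If $|W|\le2$ and $0<\Pr(B)<1$, then $B$ is a single world, and the rule agrees with conditioning. In Example 1.1 it returns all probability measures on $\{1,2\}$.

(c) Limits along ultrafilters are finitely additive probability measures. If $\kappa>\aleph_0$ and $D$ is $\kappa$-complete, then for each event the members of $Y$ that agree exactly with the limit on that event form a set in $D$. So on any countable family of events, the limit agrees with some member of $Y$. Under CA it is therefore countably additive, and $Upd_\kappa$ is well defined.

The operator $\mathrm{cl}=\mathrm{cl}_\kappa$ has the following properties.

1. *It fixes singletons and commutes with unions of fewer than $\kappa$ sets.* A $\kappa$-complete ultrafilter on such a union contains one of the sets. In particular, $\mathrm{cl}$ is monotone, $Y\subseteq\mathrm{cl}(Y)$, and $\mathrm{cl}(Y)=Y$ if $|Y|<\kappa$.

2. *$\mathrm{cl}(\mathrm{cl}(Y))=\mathrm{cl}(Y)$.* For each $P\in\mathrm{cl}(Y)$, choose a $\kappa$-complete ultrafilter $D_P$ on $Y$ with limit $P$. If $D$ is a $\kappa$-complete ultrafilter on $\mathrm{cl}(Y)$, then $\{S\subseteq Y:\{P:S\in D_P\}\in D\}$ is one on $Y$ with the same limit.

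3. *$f^*(\mathrm{cl}(Y))=\mathrm{cl}(f^*(Y))$.* For one inclusion, transport ultrafilters along $f^*:Y\to f^*(Y)$. For the other, transport them along a right inverse of this map.

4. *$\mathrm{cl}(Y)|C\subseteq\mathrm{cl}(Y|C)$.* If the limit $P$ of $D$ charges $C$, then the members of $Y$ that charge $C$ form a set in $D$. The image of $D$ under conditioning has limit $P(\cdot|C)$.

5. *If every member of $Y$ gives $C$ probability 1, so does every member of $\mathrm{cl}(Y)$.*

P4 holds by definition, P1 follows from property 5, and P2 from property 3. Property 1 gives the assertions about unions and about sets of size less than $\kappa$.

Both sides of P3 commute with finite unions in $X$. So we may assume that either all members of $X$ give $B$ probability 1, or none does. The first case is immediate. In the second, let $Y=Upd_\kappa(X,B)=\mathrm{cl}(X|B)$. By properties 1, 2, and 5, the set $\{P\in Y:P(C)=1\}$ is fixed by $\mathrm{cl}$. Hence $Upd_\kappa(Y,C)=\mathrm{cl}(Y|C)$. By property 4,
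$$X|(B\cap C)\subseteq Y|C\subseteq\mathrm{cl}(X|(B\cap C)).$$
Applying $\mathrm{cl}$ gives $Upd_\kappa(Y,C)=\mathrm{cl}(X|(B\cap C))=Upd_\kappa(X,B\cap C)$.

Finally, take the worlds $\kappa\cup\{\bot\}$ with all subsets as events. Let $X=\{\frac12\delta_\alpha+\frac12\delta_\bot:\alpha<\kappa\}$ and $B=\kappa$. Conditioning returns only point masses, whereas $Upd_\kappa(X,B)$ contains a nonprincipal ultrafilter. ∎

**Proof of Corollary 4.3:** If (b) fails, Theorem 4.2(a) or (c) supplies a counterexample to (a) that also satisfies P1 and P4.

Suppose that (b) holds, and let $Upd$ be as in (a). Then T holds, and $U$ is correct on all sets of size less than $\lambda$. Under either convention, Proposition 4.9 now applies to every $Z\not\subseteq\{0\}$. By U3 and U6, it suffices to show that the ultrafilters in that proposition are principal.

Suppose that one is not, and take $\kappa$ and a partition of $I$ as in Fact 2.1. If $\kappa$ is measurable, then $\kappa<\lambda$ by (b). If $\kappa=\aleph_0$, then the convention is FA, and again $\kappa<\lambda$. Map $W\times I$ to the set $J$ of cells of the partition. By U1, we obtain a set $Z$ of multiples of point masses on $J$, with $|J|=\kappa$, such that $U(Z)$ contains a nonprincipal ultrafilter $Q$.

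Let $d$ round positive masses down to powers of 2, and form $\tilde Z$ and $Z^d$ as in Section 4. Lift $Q$ to $\tilde Q\in U(\tilde Z)$. It charges one of the admissible events $J\times\{1,2\}$ and $J\times\{2,3\}$; call that event $C$. The nonzero measure $\pi^*(\tilde Q_C)$ is bounded by the $\{0,1\}$-valued measure $Q$, so its normalization is $Q$. By (2) and the last assertion of Proposition 4.9, $Q\in U(Z^d)$. But $|Z^d|\le\kappa<\lambda$, so $U(Z^d)$ contains only point masses. This is a contradiction. ∎

**Proof of Corollary 4.4:** Theorem 4.2(c) refutes (b) and (c) under FA, and also under CA if there is a measurable cardinal. So assume CA and that there is none. Then every set is small, and (b) follows from Theorem 4.1.

For (c), let $Upd$ satisfy the listed postulates. If every member of $X$ gives $E$ probability 1, then P3 and P4 give $Upd(X,B)=Upd(X,E\cap B)$. By P1, every output then gives $E$ probability 1 too.

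Given a nonempty $X$, let $\tilde X=\{\Pr\otimes\delta_{\Pr}:\Pr\in X\}$ on $W\times X$, and let $Q\in Upd(\tilde X,B\times X)$. For $S\subseteq X$, split $\tilde X$ according to membership in $S$. By P5$_{\rm fin}$ and the previous paragraph, $Q(W\times S)\in\{0,1\}$. By Fact 2.1, $Q(W\times\{\Pr\})=1$ for some $\Pr\in X$. The split with $S=\{\Pr\}$ then shows that $Q\in Upd(\{\Pr\otimes\delta_{\Pr}\},B\times X)$.

Projecting to $W$ gives $Upd(X,B)\subseteq\bigcup_{\Pr\in X}Upd(\{\Pr\},B)$. The reverse inclusion follows from P5$_{\rm fin}$. Thus P1–P7 hold, and $Upd=Upd_{cond}$ by Grove and Halpern's Corollary 4.2. This is the only place where we use their characterization. ∎
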